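# A Short Analysis of Singleton+Greedy-Local-Search with Lossless Relabeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ni, Bai and Tang model the marketing of $k$ competing products as monotone $k$-submodular maximization under a knapsack and a cardinality constraint. Their main theorem gives their Singleton+Greedy-Local-Search algorithm the ratio $\frac16(1-e^{-3})\approx0.158$. We prove the larger ratio $1/6$ by a short, self-contained argument with one density threshold. We assume that users who cost more than the whole budget have been deleted, and that the relabeling after a swap never lowers the profit. The original proof uses the latter property tacitly, and one comparison per swap enforces it on every instance. It cannot simply be dropped: without it, the algorithm may fail to stop, or may stop with an arbitrarily small ratio.

**Keywords:** Profit Maximization · $k$-submodular · Local Search

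## 1 Introduction

In viral marketing, a company pays a few users of a social network to start a word-of-mouth campaign [1]. When there are $k$ products, it must also decide which product each of these seeds promotes. Ni, Bai and Tang [2] call this problem, with a budget $B$ and at most $K$ seeds, the Profit Maximization Problem for Competitive Influence Spread (PMPCIS). Their algorithm adds seeds by marginal density and then swaps seeds by marginal density. After each swap it *relabels*, that is, it reassigns all products greedily. Finally, it compares the result with the best singleton.

Theorem 1 of [2] states that this algorithm has ratio $\frac16(1-e^{-3})$. Its proof has three parts. Runs with fewer than $K$ seeds are handled by a separate theorem on Greedy+Singleton [3]. Local optima are handled by an exchange map. Runs stopped by the budget are handled by the exponential recurrence of [4,5]. We replace this by one observation: the run must pass through a solution at which no move has density above $2M/B$, where $M$ is the value of the output. It then suffices to compare that one solution with the optimum.

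One point in the statement needs care. The recurrence in [2] adds up the gains of successive swaps, so it requires that relabeling does not lose them. The printed pseudocode does not ensure this. We therefore use a *guard*, which discards a relabeling that lowers the profit. Our contributions are as follows.

- For every monotone $k$-submodular objective, with unaffordable users deleted, we prove ratio $1/6$ for the guarded algorithm. The ratio is $1/4$ if the greedy phase selects fewer than $K$ seeds. The corresponding constants in [2] are $0.158$ and $0.216$. Our bounds also hold for every run of the printed algorithm in which no relabeling lowers the profit.
- We show that the theorem is false for the printed pseudocode without such a condition, even on PMPCIS instances, for a suitable scanning order and tie-breaking rule. The examples are not used in the proof of the ratio.

## 2 Related Work

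**Greedy Local Search:** Sarpatwar *et al.* [4] introduced swaps chosen by density for submodular maximization under a knapsack and matroid constraints. Their analysis builds on Sviridenko [5] and is the model for [2]. These are the closest earlier proofs. Bounding an optimum by trial swaps, as we also do, goes back to Nemhauser *et al.* [6].

**Density Thresholds:** Badanidiyuru and Vondrák [7] handle knapsacks by accepting only elements above a density threshold, so that a set which overflows the budget must be valuable. Lemma 2 adapts their idea to swaps. Our threshold is defined from the output and occurs only in the analysis.

**$k$-Submodular Maximization:** Ward and Živný [8] showed that greedy labeling is a $1/2$-approximation for monotone functions. Lemma 1 is their hybrid argument, which is also used in [3,9], and we include its proof. For a knapsack alone, Wang [10] obtains $1/3$ for Greedy+Singleton through the multilinear extension. Zhou *et al.* [11] treat combinations of knapsack and matroid constraints by continuous algorithms. Our aim is a simple analysis of the algorithm of [2], and we do not claim the best ratio for the problem.

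## 3 Diffusion Model and Problem Definition

### 3.1 The Diffusion Model

The network is a directed graph on a finite set $V$ of users. In the Independent Cascade model, each newly active user $u$ has one independent chance, with probability $p_{uv}$, to activate each out-neighbor $v$. Let $\sigma(S)$ be the expected number of users activated from the seed set $S$. The function $\sigma$ is monotone and submodular [1].

### 3.2 Problem Formulation

A *solution* is a set $A$ of user-product pairs $(a,d)\in V\times[k]$ in which no user occurs twice. Write $U(A)$ for its set of users and $c(A)=\sum_{a\in U(A)}c(a)$ for its cost.

**Problem 1 (PMPCIS [2]).** *Given profits $p_d\ge0$, a budget $B>0$ and an integer $K\ge1$, maximize*
$$f(A)=\sum_{d=1}^k p_d\,\sigma(\{a:(a,d)\in A\})$$
*over solutions with $c(A)\le B$ and $|A|\le K$.*

Users with $c(a)>B$ occur in no feasible solution, and we delete them at the outset. Since densities divide by costs, we take costs to be positive. (To allow zero costs, read $g/0$ as $+\infty$ if $g>0$ and as $0$ otherwise, and give each entering user its best product. The proofs are unchanged.)

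## 4 Solution for PMPCIS

### 4.1 Properties of the Objective Function

Put $\Delta_{a,d}f(A)=f(A\cup\{(a,d)\})-f(A)$. We use only that $f\ge0$ and that
$$0\le\Delta_{a,d}f(C)\le\Delta_{a,d}f(A)\qquad\text{for }A\subseteq C,\ a\notin U(C).\tag{1}$$
Condition (1) is monotonicity together with orthant submodularity. It characterizes monotone $k$-submodular functions [8], and the PMPCIS objective inherits it from $\sigma$. From now on, $f$ is any nonnegative function satisfying (1).

If solutions $R$ and $S$ have no common user, adding the pairs of $S$ one at a time gives
$$f(R\cup S)\le f(R)+f(S),\qquad f(R\cup S)\le f(R)+\sum_{(x,d)\in S}\Delta_{x,d}f(R).\tag{2}$$

### 4.2 The Algorithm

We restate the four procedures of [2].

> **Algorithm 1 (Greedy).** Given $V'\subseteq V$, start with $H=\varnothing$. Scan $V'$ in any order. For each user $a$, add to $H$ a pair $(a,d)$ maximizing $\Delta_{a,d}f(H)$. Return $H$.

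**Lemma 1 (after [8]).** *Let $H$ be an output of Algorithm 1, let $T$ be any solution, and let $T'$ consist of the pairs of $T$ whose users are outside $U(H)$. Then $f(T)\le f(H)+f(H\cup T')$.*

*Proof.* Let $H_j$ consist of the first $j$ pairs of $H$, and let $T_j$ consist of the pairs of $T$ whose users are outside $U(H_j)$. The set $T_{j-1}\setminus T_j$ is empty or is a single pair that was available to step $j$. By (1) and the greedy choice, adding it to $H_{j-1}\cup T_j$ gains at most $f(H_j)-f(H_{j-1})$. By monotonicity,
$$f(H_{j-1}\cup T_{j-1})-f(H_j\cup T_j)\le f(H_j)-f(H_{j-1}).$$
Sum over $j$. ∎

A *move* from $A$ adds a pair $(x,d)$ with $x\notin U(A)$. If $|A|=K$, it also deletes one pair of $A$ and is called a *swap*. A move with result $A'$ has *density* $(f(A')-f(A))/c(x)$.

> **Algorithm 2 (Greedy-Knapsack).** Start with $A=\varnothing$. While $|A|<K$ and some user is untried, try a densest move $A\to A'$ among those adding an untried user. If $c(A')\le B$, set $A\leftarrow A'$; otherwise reject the move. Return $A$.

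> **Algorithm 3 (Local-Search).** Given $A$ with $|A|=K$, repeat:
> 1. Try a densest swap $A\to A'$. If there is no swap, or $f(A')\le f(A)$, or $c(A')>B$, return $A$.
> 2. Compute $H$ by Algorithm 1 on $U(A')$.
> 3. *(Guard.)* If $f(H)\ge f(A')$, set $A\leftarrow H$; otherwise set $A\leftarrow A'$.

> **Algorithm 4 (Singleton+Greedy-Local-Search).** Run Algorithm 2. If it returns $K$ seeds, run Algorithm 3 from its result. Output the best among the returned solutions and all singletons.

The *printed algorithm* of [2] always sets $A\leftarrow H$ in step 3. This is the only difference. Thus a run of the printed algorithm in which no relabeling lowers the profit is also a run of Algorithm 4.

### 4.3 Approximation Performance Analysis

The value of the current solution $A$ never decreases, and each accepted swap strictly increases it. Hence Algorithm 4 stops, and its output is feasible by construction. Let $M$ be the output value. Every singleton and every current solution has value at most $M$. Put
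$$\lambda=2M/B.$$

**Lemma 2.** *At some point of the run, no move from the current solution has density greater than $\lambda$.*

*Proof.* Suppose otherwise. We show by induction that no move is rejected and that $f(A)\ge\lambda c(A)$ throughout. This holds at the start, when $A=\varnothing$.

As nothing has been rejected so far, the next move tried, $A\to A'$, is densest among all moves from $A$. Its density therefore exceeds $\lambda$. If it adds $(x,d)$, then
$$\lambda c(A')\le f(A)+\lambda c(x)<f(A')\le f(A)+f(\{(x,d)\})\le 2M=\lambda B.$$
So $c(A')<B$ and $f(A')>f(A)$, and the move is accepted. The new current solution has cost $c(A')$ and value at least $f(A')>\lambda c(A')$. This completes the induction. The run therefore never stops, a contradiction. ∎

**Theorem 1.** *Let $f$ be nonnegative, monotone and $k$-submodular, and let every user cost at most $B$. For all scanning orders and tie-breaking rules, Algorithm 4 (with the guard) has approximation ratio at least*
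$$\tfrac16>\tfrac16(1-e^{-3}).$$
*The ratio is at least $\frac14$ when Algorithm 2 returns fewer than $K$ seeds. Both bounds hold for every run of the printed algorithm in which no relabeling lowers the profit.*

*Proof.* Let $A$ be the solution given by Lemma 2. Let $T$ be optimal, and let $T'$ consist of the pairs of $T$ whose users are outside $U(A)$. Algorithm 2 gives each accepted user its best product, so each of its current solutions is an output of Algorithm 1.

*Case 1: $|A|<K$.* Adding any pair of $T'$ to $A$ is a move. By Lemma 1 and (2),
$$f(T)\le f(A)+f(A\cup T')\le 2f(A)+\lambda c(T')\le4M.$$
This is the only possible case when Algorithm 2 returns fewer than $K$ seeds.

*Case 2: $|A|=K$.* When $A$ is built one pair at a time, some pair $q$ gains at most $M/K$. By (1), the solution $R=A\setminus\{q\}$ satisfies $f(A)-f(R)\le M/K$. Replacing $q$ by any $(x,d)\in T'$ is a move, so $\Delta_{x,d}f(R)\le\lambda c(x)+M/K$. By (2),
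$$f(T')\le f(R\cup T')\le f(R)+\lambda c(T')+|T'|\,M/K\le4M.$$
Some output $H$ of Algorithm 1 on $U(A)$ has $f(H)\le f(A)$. Indeed, take $H=A$ if $A$ comes from Algorithm 2, and otherwise take the $H$ just computed in step 2. Lemma 1 and (2) give
$$f(T)\le2f(H)+f(T')\le6M.\qquad∎$$

### 4.4 Why Relabeling Needs a Guard

The scanning order and the tie-breaking rule are left open in [2]. The first example shows that no choice of them makes the printed algorithm correct for all monotone $k$-submodular functions. The second shows that it can fail on PMPCIS itself, on a run that stops.

**Example 1 (no termination).** Take three users of unit cost and $k=K=B=2$. Let $n_d$ count the pairs with product $d$. Put $f=3n_2$ if $n_1=0$, and $f=4+n_2$ otherwise. The marginal gains of products 1 and 2 are $4-2n_2$ and $3$ when $n_1=0$, and are $0$ and $1$ otherwise. Since $n_2\le2$ whenever a user can be added, (1) holds.

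On any two users, in either order, the greedy rule assigns products 1 and 2, for a value of $5$. The densest swap replaces the product-1 pair by the third user with product 2, for a value of $6$. Relabeling brings the value back to $5$, and this repeats forever.

**Example 2 (ratio tending to zero).** Let $r\ge3$, $k=2$, $(p_1,p_2)=(3,1)$, $K=r^2+2$ and $B=r^2+1$. All edges have probability $1$. The network consists of:

- disjoint groups $R_1,\dots,R_r,C_1,\dots,C_r$ of $3r$ followers each;
- *grid users* $z_{ij}$ for $i,j\in[r]$, each with edges to $R_i\cup C_j$ and to three private followers;
- a *hub*, with edges to all the $R_i$ and to three private followers;
- $r^2+1$ isolated *dummies*;
- $r^2+1$ *stars*, each with edges to $r-1$ private followers.

Followers have no outgoing edges. The hub and the dummies cost a sufficiently small $\varepsilon>0$, and all other users cost $1$. Choosing all stars with product 1 is feasible and gives profit $3r(r^2+1)$.

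Let Algorithm 1 scan the hub first and the grid users by decreasing row index. Break ties between swaps in favor of the lowest row. Algorithm 2 selects the hub and all dummies, with product 1. We claim that the printed local search then replaces dummies by grid users, row by row.

Suppose the seeds are the hub, some dummies, all rows before row $i$, and a proper subset of row $i$. The hub and the dummies have product 1. In each column, the first seed scanned takes product 1, gaining $9r+12$ against at most $6r+4$. The second takes product 2, gaining at least $3r+4$ against $12$. Hence $R_i,\dots,R_r$ are reached by product 1 only, and $C_j$ is reached by the first $\min(n,2)$ products if column $j$ has $n$ seeds. So the largest marginal gain of an unselected grid user is attained in row $i$, and it is at least $3r+4$. A star gains only $3r$.

Swapping in a follower or a dummy gives no improvement. When a grid user or a star enters, deleting a dummy loses $3$, while deleting any other seed loses at least $4$. The chosen swap therefore replaces a dummy by a user of row $i$. It improves the profit, and the resulting cost is at most $r^2+K\varepsilon\le B$. This proves the claim.

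After $r^2$ swaps, the densest swap replaces the last dummy by a star. The resulting cost would be $B+\varepsilon$, so the search stops. The hub, the dummies and the grid users together reach $11r^2+5$ users, each worth at most $4$. Any other singleton is worth at most $3r$. The ratio is thus at most
$$\frac{44r^2+20}{3r(r^2+1)}<\frac{15}{r}.$$

## 5 Conclusion

With unaffordable users deleted and lossless relabeling, Singleton+Greedy-Local-Search has ratio $1/6$, which implies the bound of [2]. The proof needs only the greedy labeling inequality and the invariant $f(A)\ge\lambda c(A)$. The unguarded pseudocode has no constant guarantee in general, and one comparison per swap repairs it. As in [2], no polynomial bound on the number of swaps is claimed.
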